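\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Span}{span}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\Fro}{\mathrm{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Gel}{\mathrm{G}}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\title[When Does a Robust Factor Model Create Factors?]{When Does a Robust Factor Model Create Factors?\\ Sharp Thresholds for Kullback--Leibler and Gelbrich Balls}
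\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The robust factor model searches a ball of covariance matrices for the low-rank plus diagonal decomposition of least trace. The ball is there to remove factors. We ask whether it can also create them, when its center is an exact factor model that the non-robust program recovers perfectly. It can, and we determine when. Let $\mu$ be the coherence of the factor space and $\kappa$ the ratio of the largest to the smallest noise variance. The Frobenius ball is safe below a constant value of $\mu$. For the Kullback--Leibler ball the threshold is $(4+o(1))/\kappa^3$. For the Gelbrich ball it is of order $1/(\kappa\log\kappa)$, logarithm included, as long as the squared radius does not exceed the optimal value, and it is zero without that restriction. The Gelbrich guarantee tolerates sampling error and yields exact recovery of the number of factors over an explicit range of radii.
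\end{abstract}

\maketitle

\section{Introduction}

A factor model explains a random vector $\xi\in\R^n$ as $\xi=\Phi\alpha+\omega$, where $\alpha$ collects $r\ll n$ standardized latent factors and the noise $\omega$ has independent entries. The covariance of $\xi$ is then
\begin{equation}\label{eq:exact}
L_0+D_0,\qquad L_0=\Phi\Phi^\top\succeq0,\quad \rank L_0=r,\quad D_0\succ0\ \text{diagonal}.
\end{equation}
An estimate $\Sh$ of this matrix generically has no such decomposition with small $r$. The \emph{robust factor model} of Khodakaramzadeh, Shafiee, Gleizer and Mohajerin Esfahani~\cite{source} therefore lets the covariance move within a radius $\varepsilon>0$:
\begin{equation}\label{eq:robust}
J^\star\coloneqq\min_{L,D}\big\{\Tr L\ :\ L\succeq0,\ \ D\succeq0\ \text{diagonal},\ \ \dist(L+D,\Sh)\le\varepsilon\big\}.
\end{equation}
They give a saddle point algorithm for~\eqref{eq:robust} and work out three choices of $\dist$. These are the Frobenius distance $\Fro(\Sigma,\Sh)=\|\Sigma-\Sh\|_\Fro$, the Kullback--Leibler (KL) divergence, and the Gelbrich distance:
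\[
2\,\KL(\Sigma\|\Sh)=\Tr(\Sigma\Sh^{-1})-\log\det(\Sigma\Sh^{-1})-n,\qquad
\Gel^2(\Sigma,\Sh)=\Tr\big(\Sigma+\Sh-2(\Sh^{\frac12}\Sigma\Sh^{\frac12})^{\frac12}\big).
\]

Enlarging the ball lowers the trace of the optimizer $L^\star$. The quantity of interest, however, is its rank. This suggests a basic test of the three balls:
\begin{center}
\emph{If $\Sh$ is exactly an $r$-factor model, can~\eqref{eq:robust} return more than $r$ factors?}
\end{center}
The answer involves two parameters of~\eqref{eq:exact}, the \emph{coherence} and the \emph{noise ratio}:
\begin{equation}\label{eq:mu}
\mu\coloneqq\max_i\|\Pi e_i\|^2=\max_{0\ne x\in\ran L_0}\frac{\|x\|_\infty^2}{\|x\|^2},\qquad
\kappa\coloneqq\frac{\max_i (D_0)_{ii}}{\min_i (D_0)_{ii}},
\end{equation}
where $\Pi$ is the orthogonal projector onto $\ran L_0$.

The case $\varepsilon=0$ is minimum trace factor analysis. Saunderson, Chandrasekaran, Parrilo and Willsky~\cite[Theorem~4.2]{SCPW} proved that it returns $(L_0,D_0)$ whenever $\mu<1/2$, whatever the value of $\kappa$. Less is known for $\varepsilon>0$. The KL version was proposed as an estimator of the number of factors by Ciccone, Ferrante and Zorzi~\cite{CFZ}, who analyze its dual and test it numerically. For the penalized Frobenius version, Li and Shkolnik~\cite{LS} bound the error of the leading $r$ eigenvectors, which does not control the rank. The Gelbrich fit with prescribed rank and no trace term is matrix decomposition factor analysis, whose fixed-dimension asymptotics are in~\cite{Terada}. Rank consistency is known for other trace-penalized programs~\cite{Bach,CPW,TC}, under irrepresentability conditions and for penalties that are small relative to the signal. We are not aware of an earlier rank guarantee for the KL or Gelbrich ball.

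Our contributions are the following. None of the thresholds depends on $n$, on $r$, or on the eigenvalues of $L_0$.
\begin{enumerate}[label=(\roman*),itemsep=1mm,leftmargin=8mm]
\item {\bf KL ball: a cubic law with its constant.} No factor is created at any radius if $\mu\le4/(\kappa+26)^3$, and factors can be created once $\mu>4/(\kappa-4)^3$ (Proposition~\ref{prop:KL}). In contrast, the Frobenius ball is insensitive to $\kappa$ (Proposition~\ref{prop:Fro}).
\item {\bf Gelbrich ball: rank recovery.} If $\mu\kappa\log(2\kappa)$ is below an absolute constant, no factor is created at any radius with $\varepsilon^2\le J^\star$. The result allows a perturbed input, and it gives exactly $r$ factors when these are strong enough (Proposition~\ref{prop:Gel}).
\item {\bf Gelbrich ball: both conditions are needed.} The order $1/(\kappa\log\kappa)$ is optimal already for $r=2$. At larger radii, factors can be created even when $D_0=I$ and $\mu$ is arbitrarily small (Proposition~\ref{prop:Gel-sharp}).
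\end{enumerate}
Section~\ref{sec:example} gives an example that can be checked by hand. Proofs are collected in the appendices.

\textbf{Notation.} The Euclidean and spectral norms are written $\|\cdot\|$, and $\|x\|_A^2=x^\top Ax$. A symmetric matrix has positive and negative parts $H_\pm\succeq0$, with $H=H_+-H_-$, and diagonal part $\Diag(H)$. The entries of a diagonal matrix $D$ are $D_i$, and those of $D_0$ are $d_i$. The coherence of any matrix is that of its range, as in~\eqref{eq:mu}. The all-ones vector is $\one$. The letters $c,C$ denote positive absolute constants. Throughout, $\Sh\succ0$.

\section{Penalized Reformulation and Coherence Thresholds}

\subsection{Optimality characterization}
Let $\ell(\Sigma)$ stand for $\frac12\Fro^2(\Sigma,\Sh)$, $2\,\KL(\Sigma\|\Sh)$ or $\Gel^2(\Sigma,\Sh)$, according to the ball. For a penalty $t>0$, consider
\begin{equation}\label{eq:pen}
\min_{L,D}\big\{t\Tr L+\ell(L+D)\ :\ L\succeq0,\ \ D\succeq0\ \text{diagonal}\big\}.
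\end{equation}
The next lemma is routine convex analysis. Its matrix $\Lambda$ is the dual variable of the saddle point problem in~\cite{source}.

\begin{lemma}[Penalized reformulation]\label{lem:pen}
Problem~\eqref{eq:pen} has a unique minimizer $(L_t,D_t)$. It is the feasible pair at whose sum $\ell$ is differentiable and for which $\Lambda=-\nabla\ell(L_t+D_t)/t$ satisfies
\begin{equation}\label{eq:kkt}
\Lambda\preceq I,\qquad \Diag(\Lambda)\preceq0,\qquad (I-\Lambda)L_t=0,\qquad \Diag(\Lambda)D_t=0.
\end{equation}
This pair solves~\eqref{eq:robust} with radius $\varepsilon_t=\dist(L_t+D_t,\Sh)$, which is nondecreasing in $t$ and is positive if $L_t\neq0$. Conversely, if $\varepsilon>0$ and $J^\star>0$, then $\varepsilon=\varepsilon_t$ for some $t>0$, and $(L_t,D_t)$ is the only solution of~\eqref{eq:robust}.
\end{lemma}

In particular, $L^\star$ is always unique.

\subsection{Coherence thresholds}
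We call $\Sh$ an \emph{exact input} if it has the form~\eqref{eq:exact}. A ball \emph{creates factors} on it if $\rank L^\star>r$ at some radius. Let $\mu_\dist(\kappa)$ be the infimum of the coherences of the exact inputs, of any size and with noise ratio at most $\kappa$, on which the $\dist$-ball creates factors. We set $\inf\emptyset=1$.

For the Gelbrich ball, $\varepsilon^2$ and $J^\star$ are both variances. We call a radius \emph{moderate} if $\varepsilon^2\le J^\star$, that is, if the transport budget is at most the total variance of the fitted factors. The threshold $\mu_\Gel^{\rm mod}(\kappa)$ is defined using moderate radii only. The propositions of Section~\ref{sec:balls} combine to give our main result.

\begin{theorem}[Thresholds]\label{thm:main}
For all $\kappa\ge1$ we have $\mu_\Fro(\kappa)\ge1/16$, $\mu_\Gel(\kappa)=0$, and
\[
\frac{4}{(\kappa+26)^3}\le\mu_\KL(\kappa)\le\frac4{(\kappa-4)^3},
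\qquad
\frac{c}{\kappa\log(2\kappa)}\le\mu_\Gel^{\rm mod}(\kappa)\le\frac{C}{\kappa\log(2\kappa)},
\]
where the upper bound on $\mu_\KL$ is asserted for $\kappa>8$.
\end{theorem}

\section{Special Cases of the Ball}\label{sec:balls}

\subsection{Frobenius norm}
This case serves as a baseline, and we do not optimize its constant.

\begin{proposition}[Frobenius ball]\label{prop:Fro}
The Frobenius ball creates no factors on an exact input with $\mu\le1/16$.
\end{proposition}

The proof rests on an estimate that is uniform in the strength of the factors. The constant $1/2$ in its second part will determine the constant $4$ of the KL threshold.

\begin{lemma}[Diagonal of a positive part]\label{lem:pos}
Let $\Theta$ be diagonal with $0\preceq\Theta\preceq hI$, let $K\succeq0$ have coherence at most $y^2$ with $y\ge0$, and put $Z=(\Theta-K)_+$. Then
\[
|Z_{ii}-\Theta_i|\le\min\{\|Ke_i\|,\,2hy\}\quad\text{for all } i,\qquad
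Z_{ii}\le h\big(\tfrac12y+2y^2\big)\quad\text{if }\Theta_i=0.
\]
\end{lemma}

\subsection{Kullback--Leibler divergence}

\begin{proposition}[KL ball]\label{prop:KL}
Let $\dist=\KL$.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item \textbf{Guarantee:} No factors are created on an exact input with $\mu\le \dfrac{4}{\kappa(\kappa+26)^2}$.
\item \textbf{Sharpness:} Let $k\ge2$, $r\in\{1,k-1\}$, $\rho=r/k$ and $\kappa>8/\rho$. There is an exact input with $r$ factors, noise ratio at most $\kappa$ and coherence at most $4\rho^2/(\rho\kappa-4)^3$ for which $\rank L^\star\ge k$ at some radius.
\end{enumerate}
\end{proposition}

Taking $r=k-1$ and $k\to\infty$ gives the upper bound in Theorem~\ref{thm:main}. Taking $r=1$ shows that a single factor of coherence at most $4k/(\kappa-4k)^3$ can be turned into $k$ factors. Both parts use the following analogue of the classical eigenvalue formula for maximum likelihood loadings at fixed noise variances~\cite{Joreskog}.

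\begin{lemma}[KL spectral form]\label{lem:KL}
For diagonal $D\succ0$, put $H(D)=D^{\frac12}(\Sh^{-1}+tI)D^{\frac12}-I$. With $D$ fixed, the minimizer of~\eqref{eq:pen} over $L$ is
\[
L(D)=D^{\frac12}\big((I-H(D)_-)^{-1}-I\big)D^{\frac12},
\]
whose rank is the number of negative eigenvalues of $H(D)$. The minimal value $f(D)$ is convex, and $\partial_if(D)=(H(D)_+)_{ii}/D_i-t$.
\end{lemma}

\begin{remark}[Origin of the cube]
The KL divergence sees the variables in units of their noise, and in these units the coherence can be $\kappa\mu$. By Lemma~\ref{lem:pos}, a fraction of about $\frac12\sqrt{\kappa\mu}$ of the shrinkage of the noisy variables can leak to a clean one. The trace charges a clean variable only $1/\kappa$. The two quantities balance at $\mu=4/\kappa^3$.
\end{remark}

\subsection{Gelbrich distance}
Here we allow an error in the noise covariance, measured relative to $D_0$. Exact inputs correspond to $\eta=0$.

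\begin{proposition}[Gelbrich rank recovery]\label{prop:Gel}
Let $\dist=\Gel$ and $\Sh=L_0+\Psi$, where $(1-\eta)D_0\preceq\Psi\preceq(1+\eta)D_0$ and $0\le\eta<1$. Suppose that $\varepsilon>0$ and
\begin{equation}\label{eq:window}
\mu\,\kappa\log(2\kappa)\le c,\qquad C\eta\,(\Tr\Sh)^{\frac12}\le\varepsilon\le\sqrt{J^\star}.
\end{equation}
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item \textbf{No created factors:} We have $\rank L^\star\le r$ and $D^\star\succ0$.
\item \textbf{Recovery:} The penalty of Lemma~\ref{lem:pen} satisfies $t\le\varepsilon/\sqrt{J^\star}$, and
\[
\|(1+t)^2L^\star-L_0\|\le Ct\|D_0\|.
\]
Hence $\rank L^\star=r$ if all nonzero eigenvalues of $L_0$ exceed $C\|D_0\|\,\varepsilon/\sqrt{J^\star}$.
\end{enumerate}
\end{proposition}

\begin{remark}[Sample covariance]
Let $\Sh=\Xi\Xi^\top/N$, where $\Xi$ holds $N\ge Cn$ independent samples of a centered Gaussian factor model. Let $Q$ project onto the row space of the $r\times N$ matrix of factor values. Then $\Sh=L_0+\Psi$ with $L_0=\Xi Q\Xi^\top/N$ of rank $r$, and $N\Psi$ is Wishart with scale $D_0$ and $N-r$ degrees of freedom. By~\cite[Theorem~II.13]{DS}, $\eta=O(\sqrt{n/N})$ with probability at least $1-2e^{-n/2}$. The range of radii in~\eqref{eq:window} thus contains $C(n\Tr\Sh/N)^{1/2}\le\varepsilon\le\sqrt{J^\star}$, which can be checked without knowing $D_0$. The coherence hypothesis now refers to this $L_0$, that is, to the loadings obtained by regressing the data on the factor values.
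\end{remark}

\begin{proposition}[Gelbrich sharpness]\label{prop:Gel-sharp}
Let $\dist=\Gel$.
\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item \textbf{Moderate radii:} For each $k\ge3$ and all sufficiently large $\kappa$, there is an exact input with $r=2$, noise ratio at most $\kappa$ and $\mu\le Ck^4/(\kappa\log\kappa)$ for which $\rank L^\star\ge k$ at a moderate radius.
\item \textbf{Large radii:} For each integer $m\ge1$, there is an exact input with $D_0=I$ and $\mu\le1/m$ for which $\rank L^\star=r+1$ at some radius.
\end{enumerate}
\end{proposition}

The example in (i) spreads the noise variances over about $\log\kappa$ scales, each of which contributes equally to the effective loading of a few clean variables. Both propositions start from the next lemma, which combines~\eqref{eq:kkt} with the transport map that also underlies the Gelbrich oracle of~\cite{source}.

\begin{lemma}[Gelbrich optimality]\label{lem:Gel}
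Let $\theta=1/(1+t)$, $L\succeq0$, and let $E\succeq0$ be diagonal. Then $(\theta^2L,\theta^2E)$ solves~\eqref{eq:pen} if and only if some $0\prec M\preceq I$ satisfies
\begin{equation}\label{eq:M}
\Sh=L+MEM,\qquad ML=L,
\end{equation}
and $M_{ii}\le\theta$ for all $i$, with equality where $E_i>0$. In that case $M=\theta(I+t\Lambda)$ and
\begin{equation}\label{eq:radius}
t^2\Tr L_t\le\varepsilon_t^2=\Tr\big(\Sh(I-\theta M^{-1})^2\big).
\end{equation}
\end{lemma}

In place of a spectral formula for~\eqref{eq:M}, we use the following inequality. It is the source of the logarithm.

\begin{lemma}[Logarithmic Lyapunov bound]\label{lem:log}
Let $S\succeq sI$ with $s>0$, and let $0\preceq X\preceq I$ satisfy $SX+XS\succeq0$. For every $\beta\ge2s$ and every vector $v$,
\[
\|S^{-1}Xv\|^2\le\frac{36}{s}\log\Big(\frac\beta s\Big)\Big(\|v\|_{S^{-1}}^2+\frac{\|v\|^2}\beta\Big).
\]
\end{lemma}

\section{A Closed-Form Example}\label{sec:example}
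The KL ball can create factors at unremarkable parameter values. Take $n=400$ and $t=1$. Let $g$ be the normalized indicator of the first two coordinates, and $g'$ that of the other $398$. Let $\Theta$ be diagonal, equal to $-1/9$ on the first group and to $1$ on the second, and put
\[
H=\Theta-\tfrac4{45}(g+3g')(g+3g')^\top .
\]
In the basis $(g,g')$, this matrix acts as $\frac1{15}\left[\begin{smallmatrix}-3&-4\\-4&3\end{smallmatrix}\right]$, with eigenvalues $\pm1/3$. It also has the eigenvalue $-1/9$ on $e_1-e_2$, and all its other eigenvalues are $1$. Thus $D=\Diag(H_+)$ equals $1/30$ on the first group and $1-11/5970$ on the second. Define
\[
\Sh^{-1}=D^{-\frac12}(I+H)D^{-\frac12}-I .
\]
This is a positive definite matrix of the form diagonal minus rank one, so $\Sh$ is an exact one-factor model. Its noise variances are $3/77$ and about $0.996$, so $\kappa<26$. Its $400$ loadings agree to within one percent, so $\mu<0.0026$.

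Minimum trace factor analysis recovers this model, and the Frobenius ball returns at most one factor at every radius. For the KL ball, Lemma~\ref{lem:KL} shows that $D$ is optimal and that $\rank L^\star=2$. The radius is $\varepsilon\approx0.63$, and the created factor is the contrast $e_1-e_2$ between the two clean variables.

\section{Conclusion and Future Direction}
The three balls fit into one algorithmic framework, but they count factors differently. In the worst case, the coherence they tolerate is constant for the Frobenius norm, of order $1/(\kappa\log\kappa)$ for the Gelbrich distance at moderate radii, and asymptotic to $4/\kappa^3$ for the KL divergence. We have not determined the constant in the Gelbrich threshold, and our KL guarantee covers exact inputs only. It would also be useful to know the thresholds for random loadings, which may be much larger.

\appendix
\section{Technical Proofs}

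We use three elementary facts. First, multiplying a subspace by a positive diagonal matrix $R^{1/2}$ multiplies its coherence by at most $\max_iR_i/\min_iR_i$, by~\eqref{eq:mu}. Second, each partial minimization below has a unique minimizer that depends continuously on the remaining variable, so Danskin's theorem gives the derivative of its value. Third, a minimizer of $f$ over a box with nonempty interior cannot lie on a lower face in coordinate $i$ if $\partial_if<0$ there, nor on an upper face if $\partial_if>0$ there.

\medskip\noindent\emph{Proof of Lemma~\ref{lem:pen}.}
The objective is lower semicontinuous with bounded sublevel sets, so a minimizer exists. Each $\ell$ is strictly convex. For $\Gel^2$ this follows from $\Sh\succ0$ and the strict concavity of $X\mapsto\Tr X^{1/2}$. Hence all minimizers have the same sum $\Sigma=L+D$.

For KL we have $\Sigma\succ0$. The same holds for Gelbrich, since adding $sI$ to a singular $\Sigma$ lowers $\Gel^2$ by an amount of order $\sqrt s$ for small $s$. So $\ell$ is differentiable at $\Sigma$, and~\eqref{eq:kkt} is the first-order condition. If $L,L'$ belong to two minimizers, then $L-L'$ is diagonal and $(I-\Lambda)(L-L')=0$. As $(I-\Lambda)_{ii}\ge1$, we get $L=L'$.

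A minimizer of~\eqref{eq:pen} clearly solves~\eqref{eq:robust} at radius $\varepsilon_t$. Comparing the optimality inequalities at two penalties gives the monotonicity. If $\varepsilon_t=0$, then $\Lambda=0$ and so $L_t=0$. Finally, write the ball constraint in terms of $\ell$. The pair $(\Sh,0)$ satisfies it strictly, so it has a Lagrange multiplier $\gamma\ge0$. If $J^\star>0$, then $\gamma>0$, the constraint is active, and we take $t=1/\gamma$. \qed

\medskip\noindent\emph{Proof of Proposition~\ref{prop:Fro}.}
Fix $t>0$. For diagonal $D$, put $\Theta=D-D_0+tI$ and $H=\Theta-L_0$. The minimizer of~\eqref{eq:pen} over $L$ is $H_-$, and the minimal value $f(D)$ is convex with $\partial_if=(H_+)_{ii}-t$. Minimize $f$ over the box $\{D\succeq0,\ 0\preceq\Theta\preceq3tI\}$. Lemma~\ref{lem:pos} with $h=3t$ and $y=1/4$ gives $(H_+)_{ii}\ge3t/2$ if $\Theta_i=3t$, and $(H_+)_{ii}\le3t/4$ if $\Theta_i=0$. So the minimizer has $0\prec\Theta\prec3tI$, and by convexity it minimizes $f$ over all $D\succeq0$. There $H$ is positive definite on $\ker L_0$, whence $\rank H_-\le r$. \qed

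\medskip\noindent\emph{Proof of Lemma~\ref{lem:pos}.}
Put $H=\Theta-K$, so that $0\preceq Z\preceq hI$. Write $e_i=q+u$ with $Kq=0$ and $\|u\|\le y$. Since $|\lambda_+-\Theta_i|\le|\lambda-\Theta_i|$ for all real $\lambda$,
\[
\|(Z-\Theta_iI)x\|\le\|(H-\Theta_iI)x\|\quad\text{for all }x.
\]
For $x=e_i$ the right side is $\|Ke_i\|$. For $x=q$ it is $\|(\Theta-\Theta_iI)u\|\le hy$. Together with $\|(Z-\Theta_iI)u\|\le hy$, this proves the first claim.

Now let $\Theta_i=0$, and let $Q$ project onto $\ran Z$. Then $Zq=QHq=-Q\Theta u$. Moreover,
\[
\|\Theta Qe_i\|\le h\|Qe_i-Q_{ii}e_i\|=h\sqrt{Q_{ii}(1-Q_{ii})}\le h/2.
\]
Hence $Z_{ii}=e_i^\top Zq+u^\top Zq+u^\top Zu\le hy/2+2hy^2$. \qed

\medskip\noindent\emph{Proof of Proposition~\ref{prop:KL}.}
For part (i), rescale so that $1/\kappa\le d_i\le1$, and fix $t>0$. Set
\[
x=\frac2{\kappa+26},\qquad y=\frac{x}{1-2x},\qquad h=\frac{t(1+2x)}{1-3y}.
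\]
We can write $\Sh^{-1}=D_0^{-1/2}(I-K_0)D_0^{-1/2}$ with $0\preceq K_0\preceq I$ and $\ran K_0=D_0^{-1/2}\ran L_0$. The coherence of $K_0$ is at most $\kappa\mu\le x^2$. With $R=DD_0^{-1}$ we have
\[
H(D)=\Theta-K,\qquad \Theta=R-I+tD,\qquad K=R^{\frac12}K_0R^{\frac12}.
\]
Minimize the function $f$ of Lemma~\ref{lem:KL} over the box on which $|R_i-1|\le2x$ and $0\le\Theta_i\le h$ for all $i$. This box has $D_0$ in its interior. On it, $\|Ke_i\|\le(1+2x)x<2x$, and $K$ has coherence at most $x^2(1+2x)/(1-2x)\le y^2$. With $Z=H(D)_+$, the derivative $\partial_if$ has the sign of $Z_{ii}-tD_i$. We apply Lemma~\ref{lem:pos} on each face.
\begin{itemize}[leftmargin=6mm]
\item If $|R_i-1|=2x$, then $Z_{ii}-tD_i=(Z_{ii}-\Theta_i)+(R_i-1)$ has the sign of $R_i-1$.
\item If $\Theta_i=h$, then $Z_{ii}\ge h(1-2y)>t(1+2x)\ge tD_i$.
\item If $\Theta_i=0$, then $D_i\ge(1-2x)/\kappa$ gives
\[
\frac{Z_{ii}}{tD_i}\le\frac{\kappa x}2\,\frac{(1+2x)^2}{(1-2x)^2(1-5x)}<\frac{\kappa x}{2(1-2x)^4(1-5x)}\le\frac{\kappa x}{2(1-13x)}=1.
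\]
\end{itemize}
So the minimizer is interior, and it equals $D_t$. There $\Theta\succ0$ and $\rank K=r$, so $H(D_t)$ has at most $r$ negative eigenvalues.

For part (ii), we choose the solution first and derive the input from it. Identify $\R^n$ with $\R^k\otimes\R^{1+m}$, and put
\begin{equation}\label{eq:gg}
g=(1,0,\dots,0)^\top,\qquad g'=m^{-\frac12}(0,1,\dots,1)^\top\in\R^{1+m}.
\end{equation}
Let $\cS$ be the set of $k$ coordinates spanning $\R^k\otimes g$. Let $P$ project onto $\Span(\one)\subset\R^k$ if $r=1$, and onto $\one^\perp$ otherwise, so that $P_{ii}=\rho$. Put
\[
b=\frac2{\rho\kappa-4}<\frac12,\qquad w=bg+\sqrt{1-b^2}\,g',\qquad K=P\otimes ww^\top .
\]
Let $\Theta$ equal $-\vartheta\le0$ on $\cS$ and $1$ elsewhere, and set $H=\Theta-K$ and $D=\Diag(H_+)$.

First take $\vartheta=0$. For $z\in\ran P$, the matrix $H$ acts on the plane $z\otimes\Span(g,g')$ with diagonal $(-b^2,b^2)$ and eigenvalues $\pm b$. On the orthogonal complement of these planes it equals $\Theta$. Hence $D$ equals $\delta=\rho b(1-b)/2$ on $\cS$, and a constant $\delta'\in[1-1/m,1]$ elsewhere. The condition $\rho\kappa>8$ gives $\delta>1/\kappa$. For large $m$, the ratio of the entries of $D$ is therefore less than $\kappa$, and the coherence of $D^{1/2}\ran K$ is at most
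\[
\max\Big\{\frac1m,\ \frac{\rho\,\delta b^2}{\delta'(1-b^2)}\Big\}
=\max\Big\{\frac1m,\ \frac{\rho^2b^3}{2(1+b)\delta'}\Big\}<\frac{\rho^2b^3}2=\frac{4\rho^2}{(\rho\kappa-4)^3}.
\]
Both strict inequalities persist for a small $\vartheta>0$, which we now fix. Then $H$ is negative definite on $\R^\cS$, so it has at least $k$ negative eigenvalues.

For small $t>0$, define positive definite matrices $D_0$ and $\Sh$ by
\[
D_0^{-1}=D^{-1}(I+t\Theta)-tI,\qquad \Sh^{-1}=D_0^{-1}-tD^{-\frac12}KD^{-\frac12}.
\]
Then $L_0=\Sh-D_0=D_0(D_0^{-1}-\Sh^{-1})\Sh$ is positive semidefinite, and its range is the $r$-dimensional space $D_0D^{-1/2}\ran K$. Since $D_0\to D$ as $t\to0$, this exact input has the required noise ratio and coherence for small $t$. By construction $H(D)=tH$, so $\nabla f(D)=0$. Thus $D=D_t$ and $\rank L_t\ge k$. \qed

\medskip\noindent\emph{Proof of Lemma~\ref{lem:KL}.}
Write $H=H(D)$. Since $H\succ-I$, the matrix $L(D)$ is well defined and positive semidefinite. At $\Sigma=L(D)+D$, the gradient of the objective in $L$ is
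\[
tI+\Sh^{-1}-\Sigma^{-1}=D^{-\frac12}(H+H_-)D^{-\frac12}=D^{-\frac12}H_+D^{-\frac12}.
\]
It is positive semidefinite and annihilates $L(D)$, so $L(D)$ is the minimizer. Partial minimization preserves convexity, and $\partial_if=(\Sh^{-1}-\Sigma^{-1})_{ii}$. \qed

\medskip\noindent\emph{Proof of Proposition~\ref{prop:Gel}.}
Rescale so that $1/\kappa\le d_i\le1=\|D_0\|$. In Steps 1--3 we fix any $t\in(0,1]$, put $\theta=1/(1+t)$ and $\tau=1-\theta\le1/2$, and assume $\eta\le c_1\tau$ for a small absolute constant $c_1\le1/4$. Step 4 returns to the radius. All $O(\cdot)$ constants in this proof are absolute.

\smallskip\emph{Step 1: solving~\eqref{eq:M} for fixed $E$.}
Consider the box of diagonal matrices $E$ for which $A_i\coloneqq(d_i/E_i)^{1/2}$ satisfies $|A_i-\theta|\le\tau/2$ for all $i$. Put $a=1-7\tau/4\ge1/8$. On the box, $a\le A_i<1$ and
\begin{equation}\label{eq:sandwich}
a^2E\preceq\Psi\prec E .
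\end{equation}
Define
\[
\varphi(E)=\min_{0\prec M\preceq I}\ \Tr(\Sh M^{-1})+\Tr\big(E(M-\theta I)\big).
\]
The objective is strictly convex and tends to infinity as $M$ becomes singular. So the minimizer $M$ is unique, and $\partial_i\varphi=M_{ii}-\theta$. The multiplier $L\succeq0$ of the constraint $M\preceq I$ satisfies $M^{-1}\Sh M^{-1}=E+L$ and $ML=L$, which is~\eqref{eq:M}. If $Mx=\lambda x$ with $\lambda<1$, then $Lx=0$, so $\lambda^2x^\top Ex=x^\top\Sh x\ge a^2x^\top Ex$. Therefore $aI\preceq M\preceq I$.

\smallskip\emph{Step 2: $|M_{ii}-A_i|<\tau/2$ on the whole box.}
Fix $i$, put $\alpha=A_i$, and define
\[
S=E+\frac{L}{1-\alpha}+\alpha E_iM^{-1},\qquad X=I-aM^{-1},\qquad \Gamma=D_0+d_iI .
\]
Since $\alpha E_i=d_i/\alpha\ge d_i$, we have $S\succeq\Gamma$. Also $0\preceq X\preceq(1-a)I$. From $1-a^2\ge1-\alpha$, $M\succeq a^2M^{-1}$ and~\eqref{eq:sandwich},
\begin{equation}\label{eq:MSM}
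MSM-a^2S\succeq MEM+L-a^2E=\Sh-a^2E\succeq0 .
\end{equation}
Equivalently $S\succeq(I-X)S(I-X)$, and so $SX+XS\succeq XSX\succeq0$.

Write $e_i=q+u$ with $u=\Pi e_i$ and $L_0q=0$. Put $\nu=2\kappa\mu$, which we may assume is at most $1$. Then $\|u\|^2\le\nu$ and $\|u\|_\Gamma^2\le\nu d_i$. By~\eqref{eq:M}, $(EM+L)q=M^{-1}\Psi q$. Since $\alpha^2E_i=d_i$, it follows that
\[
S(M-\alpha I)q=M^{-1}(\Psi-d_iI)q-\alpha(E-E_iI)q .
\]
Both $D_0-d_iI$ and $E-E_iI$ annihilate $e_i$, and $M^{-1}=(I-X)/a$. Therefore
\begin{equation}\label{eq:key}
S(M-\alpha I)q=Bu+M^{-1}(\Psi-D_0)q+a^{-1}Xv,
\end{equation}
where $v=(D_0-d_iI)u$ and $B=\alpha(E-E_iI)-a^{-1}(D_0-d_iI)$.

We apply $e_i^\top S^{-1}$ to each term on the right of~\eqref{eq:key}, using $\|e_i\|_{S^{-1}}\le d_i^{-1/2}$. The diagonal matrix $B$ has entries $B_j=d_j(\alpha/A_j^2-1/a)-d_i(1/\alpha-1/a)$, so $|B_j|=O(\tau)\Gamma_j$. This gives
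\[
|e_i^\top S^{-1}Bu|\le d_i^{-\frac12}\|Bu\|_{\Gamma^{-1}}=O(\tau\sqrt\nu).
\]
Next, \eqref{eq:MSM} implies $M^{-1}S^{-1}M^{-1}\preceq a^{-2}S^{-1}\preceq a^{-2}D_0^{-1}$, and so
\[
|e_i^\top S^{-1}M^{-1}(\Psi-D_0)q|\le a^{-1}d_i^{-\frac12}\eta\|q\|_{D_0}\le a^{-1}\eta(1+\sqrt\nu)=O(\eta).
\]
Finally, $|d_j-d_i|\le\min\{1,\Gamma_j\}$, so both $\|v\|^2$ and $\|v\|_{S^{-1}}^2$ are at most $\|u\|_\Gamma^2\le\nu d_i$. Lemma~\ref{lem:log}, applied to $X/(1-a)$ with $s=d_i$ and $\beta=2$, gives
\[
\|S^{-1}Xv\|=O\big(\tau\sqrt{\nu\log(2\kappa)}\big).
\]
These three bounds control $e_i^\top(M-\alpha I)q$. Adding $|e_i^\top(M-\alpha I)u|\le(1-a)\sqrt\nu$, we obtain
\[
|M_{ii}-A_i|=O\big(\tau\sqrt{\mu\kappa\log(2\kappa)}+\eta\big).
\]
This is less than $\tau/2$ when $c$ and $c_1$ are small enough.

\smallskip\emph{Step 3: the solution at penalty $t$.}
Maximize $\varphi$ over the box. If $E_i$ is at its upper end, then $A_i=\theta-\tau/2$, and Step 2 gives $\partial_i\varphi<0$. At the lower end it gives $\partial_i\varphi>0$. So the maximizer is interior, and there $M_{ii}=\theta$ for all $i$. By Lemma~\ref{lem:Gel}, $(L_t,D_t)=(\theta^2L,\theta^2E)$, and in particular $D_t\succ0$.

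If $\rank L>r$, there is $0\ne x\in\ran L\cap\ker L_0$. Then $Mx=x$, and~\eqref{eq:M} gives $x^\top\Psi x\ge x^\top Ex$, contrary to~\eqref{eq:sandwich}. So $\rank L_t\le r$. Furthermore,
\[
\|(1+t)^2L_t-L_0\|=\|\Psi-MEM\|\le\|\Psi-D_0\|+\|D_0-E\|+\|E-MEM\|=O(\tau)=O(t).
\]
Since $aI\preceq M\preceq I$, we also have $\|I-\theta M^{-1}\|\le6\tau$. By~\eqref{eq:radius},
\begin{equation}\label{eq:epsup}
\varepsilon_t\le6\tau(\Tr\Sh)^{\frac12}.
\end{equation}

\smallskip\emph{Step 4: from the radius to the penalty.}
Assume~\eqref{eq:window} with $C\ge7/c_1$, and take $t$ from Lemma~\ref{lem:pen}. By~\eqref{eq:radius}, $t\le\varepsilon/\sqrt{J^\star}\le1$. It remains to show that $\tau\ge\tau_0\coloneqq\eta/c_1$. Suppose $\tau<\tau_0$. Since $J^\star\le\Tr\Sh$, condition~\eqref{eq:window} gives $\tau_0\le1/7$. So Steps 1--3 apply at the penalty $t_0>t$ that corresponds to $\tau_0$. Monotonicity and~\eqref{eq:epsup} then give $\varepsilon\le\varepsilon_{t_0}\le6\tau_0(\Tr\Sh)^{1/2}$, which contradicts~\eqref{eq:window}. \qed

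\medskip\noindent\emph{Proof of Proposition~\ref{prop:Gel-sharp}(i).}
We construct $(L_0,D_0)$ satisfying the hypothesis of Lemma~\ref{lem:weak}. Fix $k$. In this proof, $o(\cdot)$ and $O(\cdot)$ refer to an integer $p\to\infty$, with $k$ fixed and matrices measured in the spectral norm.

\smallskip\emph{Step 1: a reduced model.}
Work in $\R^\cS\oplus\R^{p+1}$, where $|\cS|=k+1$. Put
\begin{gather*}
\delta=16^{-p},\qquad \lambda_l=4^{l-p-1}\quad(1\le l\le p+1),\qquad \bar D=\delta I\oplus\operatorname{diag}(\lambda_1,\dots,\lambda_{p+1}),\\
b=(k+3)\,(k+1,1,\dots,1)^\top\in\R^\cS,\qquad v_\cS=\sqrt{96\delta/p}\;b,\\
v=\big(v_\cS;\sqrt{\lambda_1/p},\dots,\sqrt{\lambda_p/p},1\big),\qquad w=\big(0;\sqrt{\lambda_1},\dots,\sqrt{\lambda_p},0\big),
\end{gather*}
and $\bar F(Z)=\frac1{12}w^\top Zw+\Tr(\bar D(Z-I)^2)$. Let $P$ project onto $\cV=v^\perp$, and let $\tilde D=P\bar DP$. Let $W$ be the solution of $\tilde DW+W\tilde D=\frac1{12}Pww^\top P$ supported on $\cV$, and put $Z_0=P-W$. Then $P\nabla\bar F(Z_0)P=0$, so
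\begin{equation}\label{eq:square}
\bar F(Z)=\bar F(Z_0)+\Tr\big(\bar D(Z-Z_0)^2\big)\quad\text{for all symmetric $Z$ with }Zv=0 .
\end{equation}

\smallskip\emph{Step 2: the matrix $W$.}
On $\cV$, the matrix $\tilde D$ has the eigenvalue $\delta$ with eigenspace $\R^\cS\cap b^\perp$, which is orthogonal to $w$. Its other eigenvalues are the roots $\zeta_0\in(\delta,\lambda_1)$ and $\zeta_l\in(\lambda_l,\lambda_{l+1})$, $1\le l\le p$, of $v^\top(\bar D-\zeta I)^{-1}v=0$. Their unit eigenvectors are $y_l\propto(\bar D-\zeta_lI)^{-1}v$. The matrix $W$ is supported on the span of these vectors, and
\begin{equation}\label{eq:W}
y_l^\top Wy_{l'}=\frac{(w^\top y_l)(w^\top y_{l'})}{12(\zeta_l+\zeta_{l'})}.
\end{equation}

Let $l\ge1$. The terms $v_j(y_l)_j$ sum to zero. They have one sign where $\bar D_j<\zeta_l$ and the opposite sign elsewhere. Hence the sum of any subset of them is at most, in absolute value, that of the terms with $\bar D_j<\zeta_l$. Now $w^\top y_l/\sqrt p$ is such a sum, so Cauchy--Schwarz gives
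\[
(w^\top y_l)^2\le p\sum_{j:\,\bar D_j<\zeta_l}v_j^2\le96\delta\|b\|^2+\tfrac43\lambda_l\le2\lambda_l
\]
for large $p$. By~\eqref{eq:W}, $|y_l^\top Wy_{l'}|\le\frac162^{-|l-l'|}$ for $l,l'\ge1$. Summing along rows, the compression of $W$ to $\cV_1=\Span(y_1,\dots,y_p)$ has norm at most $1/2$.

For $l=0$, the root equation reads
\[
\frac{\|v_\cS\|^2}{\zeta_0-\delta}=\varrho\coloneqq\frac1p\sum_{l=1}^p\frac{\lambda_l}{\lambda_l-\zeta_0}+\frac1{1-\zeta_0}\ge2 .
\]
So $\zeta_0=\delta(1+o(1))$, and then $\varrho=2+o(1)$ because $\delta/\lambda_1=4^{-p}$. The vector $-(\|v_\cS\|/\varrho)(\bar D-\zeta_0I)^{-1}v$ equals $b/\|b\|$ on $\cS$, and its remaining part has norm $O(\sqrt{\delta/\lambda_1})$. Normalizing it gives
\[
y_0=b/\|b\|+o(1),\qquad (w^\top y_0)^2=\tfrac14p\|v_\cS\|^2(1+o(1))=24\delta\|b\|^2(1+o(1)).
\]
By~\eqref{eq:W}, $y_0^\top Wy_0=\|b\|^2+o(1)$ and $\sum_{l\ge1}(y_0^\top Wy_l)^2=O(\delta/\lambda_1)$.

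Let $\cV_0$ be the orthogonal complement of $\cV_1$ in $\cV$. Let $Y$ be the matrix with $k+1$ columns in $\cV_0$ whose $\cS$-block is $I$. Then $Y^\top Y=I+o(1)$ and $Y^\top\bar DY=\delta(I+o(1))$. In the basis of $\cV$ formed by the columns of $Y$ and $y_1,\dots,y_p$, which is orthonormal up to $o(1)$, we have shown that
\begin{equation}\label{eq:Z0}
Z_0=\begin{bmatrix}I-bb^\top&0\\0&Z_1\end{bmatrix}+o(1),\qquad \tfrac12I\preceq Z_1\preceq I .
\end{equation}
In particular, $(Z_0)_{\cS\cS}=I-bb^\top+o(1)$.

\smallskip\emph{Step 3: raising one diagonal entry lowers $\bar F$.}
For symmetric matrices $Q$ on $\R^\cS$, put
\[
\psi(Q)=\|Q-I+bb^\top\|_\Fro^2=\|Q-I\|_\Fro^2+2b^\top Qb+\psi_0,\qquad \psi_0=\|b\|^4-2\|b\|^2 .
\]
If $Q\succeq0$ has unit diagonal, it is a Gram matrix of unit vectors, and the triangle inequality gives $b^\top Qb\ge(k+3)^2$. Also $\Tr(\bar DN^2)\ge\delta\|N_{\cS\cS}\|_\Fro^2$ for symmetric $N$. By~\eqref{eq:square}, uniformly over all $Z\succeq0$ with $Zv=0$ and unit diagonal on $\cS$,
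\begin{equation}\label{eq:low}
\bar F(Z)\ge\bar F(Z_0)+\delta\big(2(k+3)^2+\psi_0-o(1)\big).
\end{equation}

Let $j$ be any of the last $k$ indices of $\cS$, and put $z=(1,-1,\dots,-1)^\top-e_j\in\R^\cS$. Then $zz^\top$ has diagonal $\one+3e_j$. Since $b^\top z=0$ and $\|z\|^2=k+4$, we have $\psi(zz^\top)=(k+3)^2+k+\psi_0$. Choose $Q\succ0$, independent of $p$, with the same diagonal and with $\psi(Q)\le\psi(zz^\top)+1$. Define
\[
\bar Z^j=Z_0+Y\big(Q-(Z_0)_{\cS\cS}\big)Y^\top .
\]
Then $\bar Z^jv=0$ and $\bar Z^j_{\cS\cS}=Q$. In the basis of~\eqref{eq:Z0} this matrix is $(Q\oplus Z_1)+o(1)$, so $\bar Z^j\succeq0$ for large $p$. By~\eqref{eq:square}, $\bar F(\bar Z^j)=\bar F(Z_0)+\delta(\psi(Q)+o(1))$. Since $(k+3)^2-k-1>8$, comparison with~\eqref{eq:low} shows that, for large $p$,
\begin{equation}\label{eq:gap}
\bar F(Z)\ge\bar F(\bar Z^j)+8\delta\quad\text{for all $Z\succeq0$ with $Zv=0$ and unit diagonal on $\cS$}.
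\end{equation}

\smallskip\emph{Step 4: the input.}
Fix such a $p$. For sufficiently large $\sigma$ and each $j$, we claim that
\begin{equation}\label{eq:gap2}
\sigma v^\top Zv+\bar F(Z)\ge\bar F(\bar Z^j)+7\delta\quad\text{for all $Z\succeq0$ with unit diagonal on $\cS$}.
\end{equation}
Indeed, $\bar F$ has bounded sublevel sets, so counterexamples with $\sigma\to\infty$ would have a limit point violating~\eqref{eq:gap}. Fix such a $\sigma$.

Replace each coordinate $l\le p+1$ by a group of $m$ coordinates. Let $D_0$ equal $\delta$ on $\cS$ and $\lambda_l$ on group $l$. Let $U$ be the isometry that fixes $\R^\cS$ and maps coordinate $l$ to the normalized indicator of group $l$. Put
\[
L_0=U\big(\sigma vv^\top+\tfrac1{12}ww^\top\big)U^\top ,
\]
and let $F$ be as in Lemma~\ref{lem:weak}. Since $D_0\succeq U\bar DU^\top$ and $UU^\top\preceq I$, we have $F(Z)\ge\sigma v^\top\bar Zv+\bar F(\bar Z)$ with $\bar Z=U^\top ZU$.

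Let $Z^j$ act as $U\bar Z^jU^\top$ on $\ran U$, and as the scalar $(m-\bar Z^j_{ll})/(m-1)$ on the zero-sum vectors of group $l$. For large $m$ this matrix is positive semidefinite. Its diagonal is $\one+3e_j$, and
\[
F(Z^j)=\bar F(\bar Z^j)+\frac1{m-1}\sum_{l=1}^{p+1}\lambda_l(1-\bar Z^j_{ll})^2<\bar F(\bar Z^j)+\delta .
\]
With~\eqref{eq:gap2}, this verifies the hypothesis of Lemma~\ref{lem:weak}.

It remains to compute the parameters. The noise ratio is $16^p$. The range of $L_0$ is spanned by $Uw$ and $U(v-w/\sqrt p)$. These vectors have disjoint supports, and the second has norm at least $1$. So for large $m$,
\[
\mu\le\max\{1/m,\ \|v_\cS\|_\infty^2\}\le\frac{96(k+3)^4}{p\,16^p}.
\]
Replacing $L_0$ by $tL_0$ changes neither parameter. Given a large $\kappa$, we take the largest $p$ with $16^p\le\kappa$. \qed

\medskip\noindent\emph{Proof of Proposition~\ref{prop:Gel-sharp}(ii).}
Let $k=5m$ and $s=1/k$. Work in $\R^k\otimes\R^{1+m}$, with $g,g'$ as in~\eqref{eq:gg} and with $\cS$ the coordinates spanning $\R^k\otimes g$. Let $P$ project onto $\one^\perp\subset\R^k$. For $0<a<s^{3/2}$, put
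\[
v=\sqrt s\,g+\sqrt{1-s}\,g',\qquad v'=\sqrt{1-s}\,g-\sqrt s\,g',\qquad \chi=\frac{s^3}{a^2}-1>0 .
\]
Let $E$ equal $0$ on $\cS$ and $a^{-2}$ elsewhere. Let $M$ have the eigenvalue $1$ on $\one\otimes g$ and on $\one^\perp\otimes v$, the eigenvalue $s$ on $\one^\perp\otimes v'$, and the eigenvalue $a$ on the orthogonal complement of these spaces. Put
\[
L=(I-P)\otimes gg^\top+\Big(1+\frac{1-s}{a^2\chi}\Big)P\otimes vv^\top,\qquad \Sh=L+MEM .
\]
Then $ML=L$ and $\rank L=k$.

The matrix $L_0=\Sh-I$ vanishes on the orthogonal complement of $\one^\perp\otimes\Span(v,v')$. On each plane $z\otimes\Span(v,v')$ with $z\perp\one$, it acts as
\[
\begin{bmatrix}(1-s)(1+\chi)/(a^2\chi)&-s^{3/2}\sqrt{1-s}/a^2\\-s^{3/2}\sqrt{1-s}/a^2&\chi\end{bmatrix},
\]
which is positive semidefinite of rank one. So $\Sh$ is an exact input with $D_0=I$ and $r=k-1$. As $a\uparrow s^{3/2}$, the range of $L_0$ tends to $\one^\perp\otimes v$, whose coherence is less than $1/m$. Fix $a$ so that $\mu\le1/m$.

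On $\cS$ we have $M_{ii}\le3/k$. Off $\cS$, the entries $M_{ii}$ have a common value $\theta<1$, and $\theta\ge(1-s)^2/m>3/k$. Lemma~\ref{lem:Gel} with $t=1/\theta-1$ gives $L_t=\theta^2L$, which has rank $r+1$. \qed

\medskip\noindent\emph{Proof of Lemma~\ref{lem:Gel}.}
For $\Sigma\succ0$, let $T$ be the unique positive definite solution of $T\Sigma T=\Sh$. It is standard (see~\cite{BJL}) that
\[
\nabla_\Sigma\Gel^2=I-T,\qquad \Gel^2=\Tr\big((T-I)\Sigma(T-I)\big)=\Tr\big(\Sh(I-T^{-1})^2\big).
\]
Thus $T=I+t\Lambda$. With $M=\theta T$ and $\Sigma=\theta^2(L+E)$, the conditions~\eqref{eq:kkt} read $M\preceq I$, $M_{ii}\le\theta$, $ML=L$ and $(M_{ii}-\theta)E_i=0$. Given $ML=L$, the equation $T\Sigma T=\Sh$ reads $L+MEM=\Sh$. Finally, $\varepsilon_t^2=t^2\Tr(\Lambda\Sigma\Lambda)\ge t^2\Tr(\Lambda L_t\Lambda)=t^2\Tr L_t$. \qed

\medskip\noindent\emph{Proof of Lemma~\ref{lem:log}.}
Put $N=SX+XS\succeq0$ and $R_\lambda=(S+\lambda I)^{-1}$. We start with a resolvent estimate familiar from the theory of admissible control operators~\cite{Weiss}. For $\lambda>0$,
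\[
2\lambda R_\lambda NR_\lambda=X-(I-2\lambda R_\lambda)X(I-2\lambda R_\lambda)\preceq I ,
\]
so $\|N^{1/2}R_\lambda\|\le(2\lambda)^{-1/2}$. For $\lambda\ge s$ it follows that
\[
\|SR_\lambda XR_s\|=\|R_\lambda NR_s-R_\lambda XSR_s\|\le\frac1{2\sqrt{\lambda s}}+\frac1\lambda\le\frac3{2\sqrt{\lambda s}} .
\]
Since $S\succeq sI$ and $\beta\ge2s$,
\[
\int_s^\beta(SR_\lambda)^2\,d\lambda=(\beta-s)S^2R_sR_\beta\succeq\tfrac14\big(S^{-1}+\beta^{-1}I\big)^{-1}.
\]
Integrating $\|SR_\lambda XR_sz\|^2\le9\|z\|^2/(4\lambda s)$ over $\lambda\in[s,\beta]$ therefore gives
\[
\big\|(S^{-1}+\beta^{-1}I)^{-\frac12}XR_s\big\|^2\le\frac9s\log\frac\beta s .
\]
Transposing, and using $\|S^{-1}z\|\le2\|R_sz\|$, proves the claim. \qed

\section{A Technical Lemma for Weak Factors}

\begin{lemma}[Weak-factor limit]\label{lem:weak}
Let $L_0\succeq0$, let $D_0\succ0$ be diagonal, and put $F(Z)=\Tr(L_0Z)+\Tr(D_0(Z-I)^2)$. Let $\mathcal I$ be a set of $k\ge1$ indices with $d_j=\delta$ for all $j\in\mathcal I$. Suppose that for each $j\in\mathcal I$ some $Z^j\succeq0$ with diagonal $\one+3e_j$ satisfies
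\[
F(Z^j)<\min\{F(Z):Z\succeq0,\ \Diag(Z)=I\}-6\delta .
\]
Then, for some $t>0$, the Gelbrich problem~\eqref{eq:robust} with $\Sh=tL_0+D_0$ has $\rank L^\star\ge k$ at a moderate radius.
\end{lemma}

\begin{proof}
Solve~\eqref{eq:pen} with input $tL_0+D_0$ and penalty $t$, and let $t\to0$. Comparison with the pair $(tL_0,D_0)$ gives $t\Tr L_t+\varepsilon_t^2\le t^2\Tr L_0$. Hence $L_t=O(t)$ and $\varepsilon_t=O(t)$. Since $\Gel$ is a metric that induces the usual topology, $D_t\to D_0\succ0$. By~\eqref{eq:kkt}, for small $t$ the matrix $Z_t=I-\Lambda_t$ is positive semidefinite with unit diagonal, and is therefore bounded. Lemma~\ref{lem:Gel} gives
\[
tL_0+D_0=(I+t\Lambda_t)(L_t+D_t)(I+t\Lambda_t),
\]
so $(D_t-D_0)/t$ is bounded too. Along a subsequence, $(L_t/t,\,(D_t-D_0)/t,\,Z_t)$ converges to a triple $(L,\Delta,Z)$ with $L\succeq0$, $ZL=0$ and
\[
L+\Delta=L_0+D_0(Z-I)+(Z-I)D_0=\nabla F(Z).
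\]
For $j\in\mathcal I$, the convexity of $F$ gives
\[
-6\delta>F(Z^j)-F(Z)\ge\Tr\big((L+\Delta)(Z^j-Z)\big)\ge3\Delta_j .
\]
So $\Delta_j<-2\delta$, and
\[
L_{\mathcal{II}}=(L_0)_{\mathcal{II}}+2\delta Z_{\mathcal{II}}-(2\delta I+\Delta_{\mathcal{II}})\succ0 .
\]
Far enough along the subsequence, $\rank L_t\ge k$ and $\Tr L_t\ge\frac t2\Tr L\ge\varepsilon_t^2$. By Lemma~\ref{lem:pen}, $\varepsilon_t$ is the required radius.
\end{proof}

\end{document}
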